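# Row-Sum Preconditioning Makes Richardson Iteration Distribution-Free for In-Context Gaussian Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention can run Richardson iteration for Gaussian kernel ridge regression (KRR), with the row sums of the kernel matrix as a preconditioner. This preconditioner is known to stabilize the step size, but in experiments it has not saved iterations. We determine how many iterations it needs to approach the Bayes risk on Gaussian-process tasks, in the worst case over all input distributions on $\mathbb R^d$ and all context lengths $N$. In fixed dimension, the worst-case excess risk after $t$ steps is $1/t$ up to logarithmic factors. Without a preconditioner, every Krylov method, including conjugate gradients, can need $N^{1/3-o(1)}$ steps even for $d=1$. In high dimension there is a sharp threshold: the worst-case excess risk falls from nearly one to nearly zero at $t=(1.789\ldots)^{d+O(\sqrt d)}$. The base is explicit, and prompts containing an attention sink attain it. Doubly stochastic (Sinkhorn) normalization lowers the base to $\sqrt e=1.648\ldots$, and no diagonal preconditioner computed from the context inputs achieves a smaller base.

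## 1 Introduction

A transformer performs in-context learning (ICL) when it predicts the label of a query from labeled examples in its prompt, with its parameters held fixed (Garg et al., 2022). For linear regression, its layers can be matched with the steps of an optimizer (von Oswald et al., 2023; Ahn et al., 2023). The depth of such a construction is an iteration count.

For Gaussian KRR, Yan et al. (2026) and Kang et al. (2026) independently identified a solver suited to softmax attention. With scores $-\|x_i-x_j\|^2/2$, the attention matrix is $D^{-1}K$, where $K$ is the kernel matrix and $D=\operatorname{diag}(K\mathbf 1)$. Yan et al. use this to implement the preconditioned Richardson iteration

$$w^{(t+1)}=w^{(t)}+\eta D^{-1}\big(y-(K+\lambda I)w^{(t)}\big),\qquad w^{(0)}=0. \tag{1}$$

It is less clear what the factor $D^{-1}$ contributes. Yan et al. observe that it keeps the admissible step size nearly constant in $N$. On their three input distributions, however, it improves neither the condition number nor the iteration count. At a fixed noise level their depth bound is $O(N\log(N/\epsilon))$, with a constant exponential in the squared radius of the data. Kang et al. also find that conditioning deteriorates with $N$ despite the preconditioner.

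We therefore ask: *does the softmax normalization ever save iterations, and would another normalization save more?* We measure progress by the gap in mean-squared error to exact KRR on Gaussian-process tasks, which is how Yan et al. evaluate their trained models. We take the worst case over input distributions and context lengths. For any fixed target gap in $(0,1)$, the answer is as follows.

| Preconditioner | Iterations needed, uniformly over distributions and $N$ |
|---|---|
| None | unbounded, already for $d=1$ |
| Row sums (softmax) | $(1.789\ldots)^{d+O(\sqrt d)}$ |
| Sinkhorn | $(1.648\ldots)^{d+O(\sqrt d)}$ |
| Best diagonal preconditioner | $(1.648\ldots)^{d+O(\sqrt d)}$ |

Our contributions are the following.

- **A distribution-free rate** (Theorem 1; Corollary 4). Iteration (1) has excess risk $O(\log^d(2t)/t)$ with no condition on the support, tails or density of the inputs. No unpreconditioned Krylov method has such a guarantee. As a consequence, a softmax transformer whose depth and width do not depend on $N$ is nearly Bayes-optimal for every input distribution.
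- **The exact exponential dependence on dimension** (Theorem 2). We prove matching upper and lower bounds. They show that attention sinks, meaning groups of tokens that attract most of the attention of the others, give the worst case.
- **Optimality of Sinkhorn normalization** (Theorem 3). Doubly stochastic scaling is exponentially faster than row-sum scaling in the worst case. Its exponent is optimal among diagonal preconditioners.

## 2 Related work

**Iterative solvers in softmax attention.** The closest works are Yan et al. (2026) and Kang et al. (2026). Their rates, and those of Young (2026), are governed by extreme eigenvalues. Tandon et al. (2026) compare softmax attention with heat-kernel descent on uniformly sampled manifolds. Lutz et al. (2026) extract a non-diagonal preconditioner from a trained transformer. Our bounds concern prediction risk and do not involve a condition number.

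**Early stopping and nonuniform designs.** Comparing an early-stopped iteration with ridge regression is standard (Raskutti et al., 2014; Ali et al., 2019), and we use this idea in Appendix A. The resulting rates usually depend on the kernel spectrum under the input distribution. Stone (1977) and Devroye and Wagner (1980) proved distribution-free consistency of local averaging. Our row-sum argument has a similar local character. Weights that compensate for sampling density are also used to accelerate the reconstruction of band-limited signals (Feichtinger et al., 1995). Non-diagonal preconditioners, such as that of Rudi et al. (2017), are outside the scope of our lower bounds.

**Matrix scaling.** Optimal diagonal preconditioning is usually studied through the condition number (Jambulapati et al., 2020; Qu et al., 2022). Sinkhorn scaling has been applied to smoothing filters (Milanfar, 2013), Gaussian affinities (Landa et al., 2020) and attention (Sander et al., 2022). We know of no earlier result showing that it minimizes a worst-case iteration exponent. Lemma 10, the main step in our proof, adapts the dimension-free Harnack estimates of Hamilton (1993) and Wang (1997) to the frequency variable.

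## 3 Preliminaries

### 3.1 Transformers

We use the masked attention layer of Yan et al. (2026), in exact real arithmetic. No MLP layers are needed.

**Definition 1 (Softmax attention layer).** A head consists of matrices $W_Q,W_K,W_V$ and, for each token $i$, a nonempty set $\mathcal S_i$ of visible tokens. Its output at token $i$ is

$$\frac{\sum_{j\in\mathcal S_i}\exp\langle W_Qz_i,W_Kz_j\rangle\,W_Vz_j}{\sum_{j\in\mathcal S_i}\exp\langle W_Qz_i,W_Kz_j\rangle}.$$

A layer adds the outputs of all its heads to the embedding $z_i$.

### 3.2 In-context Gaussian-process regression

**Tasks.** Let $\mathcal K(x,x')=\exp(-\|x-x'\|^2/2)$. Unit bandwidth loses no generality, because we allow all input distributions. Draw $x_1,\dots,x_{N+1}$ independently from a distribution $\mathcal P$ on $\mathbb R^d$, and independently draw $f\sim\mathrm{GP}(0,\mathcal K)$. For $i\le N$, the label $y_i$ is $f(x_i)$ plus independent $\mathcal N(0,\lambda)$ noise.

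Write $K=(\mathcal K(x_i,x_j))_{i,j\le N}$ and $k_x=(\mathcal K(x,x_i))_{i\le N}$. The iterative predictor and the KRR predictor are

$$\hat f_t(x)=k_x^\top w^{(t)},\qquad \hat f_*(x)=k_x^\top(K+\lambda I)^{-1}y.$$

**Definition 2 (Preconditioning rule).** A rule assigns to the context inputs a positive diagonal matrix $D=\operatorname{diag}(D_i)$, to be used in (1). It is *stable* if $\eta(K+\lambda I)\preceq 2D$. The *row-sum rule* takes $D=\operatorname{diag}(K\mathbf 1)$. The *Sinkhorn rule* takes the $D$ for which $D^{-1/2}KD^{-1/2}$ is doubly stochastic.

The Sinkhorn scaling exists and is unique because $K$ is symmetric with positive entries (Sinkhorn, 1964). If stability fails, iteration (1) diverges for almost all labels.

**Definition 3 (Excess risk).** For a given rule, let

$$\mathcal E_t(\mathcal P,N)=\mathbb E\big(\hat f_t(x_{N+1})-\hat f_*(x_{N+1})\big)^2,\qquad \mathcal R_d(t)=\sup_{\mathcal P,\,N}\mathcal E_t(\mathcal P,N).$$

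Since $\hat f_*$ is the posterior mean, $\mathcal E_t$ is the mean-squared error of $\hat f_t$ minus the Bayes risk. The zero predictor has excess risk at most one. We write $\mathcal R_d^{\rm row}$ and $\mathcal R_d^{\rm Sink}$ for the two named rules.

## 4 Main Results: Distribution-Free Depth and Its Sharp Threshold

**Assumptions.** We fix $\lambda\in(0,1]$ and $\eta\in(0,1/2]$. Nothing is assumed about $\mathcal P$. For both named rules, $D^{-1/2}KD^{-1/2}$ is similar to a stochastic matrix. Hence $K\preceq D$ and $I\preceq D$, so that

$$\eta(K+\lambda I)\preceq D. \tag{2}$$

**Theorem 1 (Row sums against no preconditioner).**

(i) *There is a constant $C=C(d,\lambda,\eta)$ such that, for all $t\ge1$,*

$$\frac1{400\,t}\le\mathcal R_d^{\rm row}(t)\le\frac{C\log^d(2t)}{t}.$$

(ii) *There is an absolute constant $c>0$ with the following property. For every sufficiently large $N$, there is a distribution on $\mathbb R$ under which every predictor $k_x^\top w$ with*

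$$w\in\operatorname{span}\{y,Ky,\dots,K^{t-1}y\},\qquad t\le cN^{1/3}/\log^2N,$$

*has excess risk at least $c$. The choice of $w$ may depend on all context inputs and labels.*

Part (ii) covers plain Richardson iteration with any step sizes and conjugate gradients. With half as many steps, it also covers gradient descent and Nesterov's method on the KRR loss. These are the four unpreconditioned baselines of Yan et al.

To describe the dependence on $d$, let $\beta_*=1.0436\ldots$ be the positive solution of $\beta\tanh(\beta/2)=1/2$, and set

$$c_*=-\log(1-e^{-\beta_*})+\frac{\beta_*}{e^{2\beta_*}-1}\approx0.582,\qquad e^{c_*}=1.789\ldots \tag{3}$$

**Theorem 2 (Threshold for row sums).** *For every $\epsilon\in(0,1/2)$ there is $C=C(\epsilon,\lambda,\eta)$ such that, for all $d,t\ge1$,*

$$\mathcal R_d^{\rm row}(t)\le\epsilon\ \text{ if }\ \log t\ge c_*d+C\sqrt d,\qquad \mathcal R_d^{\rm row}(t)\ge1-\epsilon\ \text{ if }\ \log t\le c_*d-C\sqrt d.$$

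**Theorem 3 (Sinkhorn normalization has the optimal exponent).** *For every $\epsilon\in(0,1/2)$ there is $C=C(\epsilon,\lambda,\eta)$ such that, for all $d,t\ge1$:*

(i) *$\mathcal R_d^{\rm Sink}(t)\le\epsilon$ if $\log t\ge d/2+C\sqrt d$;*

(ii) *every stable rule has $\mathcal R_d(t)\ge1-\epsilon$ if $\log t\le d/2-C\sqrt d$.*

The estimates are developed in Appendices A–D and assembled in Appendix E. We describe the main ideas here.

**Finite depth as label noise.** Stopping after $t$ steps costs no more than adding noise of variance $D_i/(2\eta t)$ to the $i$th label and then predicting optimally. With row sums, the extra noise on a label is proportional to its weighted number of neighbors, and those neighbors average it out. With a scalar preconditioner, the densest region of the prompt sets the extra noise everywhere.

**Why attention sinks are the worst case.** Under $\mathcal N(0,\rho I_d)$, the kernel eigenvalues form a probability distribution with entropy $dH$, where $H$ depends only on $\rho$. Most of the variance of $f$ lies along eigenvalues near $e^{-dH}$.

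Now put a small constant fraction of the tokens at the origin. The row sum of a typical token is then at least about $Ne^{-\rho d/2}$. Normalization can therefore amplify those eigenvalues by only about $e^{\rho d/2}$, and about $e^{d(H-\rho/2)}$ steps are needed. The largest value of $H-\rho/2$ is $c_*$, attained at $\rho\approx0.839$. The upper bound in Theorem 2 shows that no other distribution has a larger exponent.

**Why Sinkhorn normalization helps.** The top eigenvector of a doubly stochastic matrix weights all tokens equally. We show that modulating this eigenvector by a plane wave of frequency $\xi$ gives a vector with little mass on eigenvalues far below $e^{-\|\xi\|^2/2}$. This holds for every point set in every dimension. A Gaussian-process sample has frequencies with $\|\xi\|^2\approx d$, which gives the exponent $d/2$.

**Variation of the step sizes.** Layer-dependent step sizes replace the residual polynomial $(1-s)^t$ by another polynomial of degree $t$. Among schedules whose residual is bounded by one on $[0,1]$, the best possible thresholds for $\log t$ are exactly half of those above, namely $c_*d/2$ and $d/4$ (Appendix E). A Chebyshev schedule gives the following transformer.

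**Corollary 4.** *For every $d$, $\epsilon\in(0,1)$ and $N_{\max}$, there is a two-head attention-only transformer with embedding dimension $d+5$ and depth*

$$O_{d,\lambda}\big(\epsilon^{-1/2}\log^{d/2}(2/\epsilon)\big)$$

*whose excess risk is at most $\epsilon$ for every $\mathcal P$ and every $N\le N_{\max}$. Only the weights of its last layer depend on $N_{\max}$.*

## 5 Discussion

Row-sum normalization can save a number of iterations polynomial in $N$, and our example for this has very uneven density. An exponential saving in $d$ already occurs for standard Gaussian inputs. On long prompts, plain Richardson iteration then needs $e^{0.594d-O(\sqrt d)}$ steps (Proposition 13(iv)), which exceeds the row-sum count on any distribution.

Our guarantees average over Gaussian-process labels and are polynomial in $1/\epsilon$. Those of Yan et al. hold for all bounded labels and are logarithmic in $1/\epsilon$, so they remain preferable at very high accuracy. Our lower bounds use long prompts, and they concern the stated iterations rather than arbitrary transformers. We report no experiments and make no claim about which rule a trained model learns. Finally, the row-sum rule is the first step of the Sinkhorn update $u\leftarrow\sqrt{u/(Ku)}$ from $u=\mathbf 1$, with $D=\operatorname{diag}(u)^{-2}$. We do not know the exponent after two or more such steps.

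## Appendix A. Error Analysis of Early-Stopped Richardson Iteration

This appendix reduces the excess risk to a weighted sum of leverage scores. A *feature map* is any map $\phi$ into a real or complex Hilbert space with $\langle\phi(x),\phi(x')\rangle=\mathcal K(x,x')$. We write $\phi_i=\phi(x_i)$.

Let $n=N+1$. Let $G$ be the kernel matrix of all $n$ inputs, and let $\bar D$ be the row-sum or Sinkhorn preconditioner of $G$. For $\delta>0$ define

$$\Lambda=\lambda I+\delta\bar D,\qquad \omega_i=\frac{\delta}{\Lambda_i}\le\frac1{\bar D_i},\qquad T=\sum_{i=1}^n\omega_i\phi_i\phi_i^*,\qquad M_{ij}=\sqrt{\omega_i\omega_j}\,G_{ij}.$$

The leverage scores have three equivalent forms:

$$h_i=[G(G+\Lambda)^{-1}]_{ii}=[M(M+\delta I)^{-1}]_{ii}=\omega_i\langle\phi_i,(T+\delta I)^{-1}\phi_i\rangle.$$

The quantity to be bounded is

$$\Gamma_\delta=\frac\delta n\sum_{i=1}^n\bar D_ih_i. \tag{4}$$

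The algorithm computes its preconditioner without the query, so we first control the effect of deleting a point.

**Lemma 5.** *Delete $x_i$, and let $D$ be the preconditioner of the remaining inputs. For both named rules, $D_j\le9\bar D_j$ for all $j\ne i$.*

*Proof.* Row sums can only decrease. For the Sinkhorn rule, let $K$ be the remaining kernel matrix. For $j\ne i$ put

$$u_j=D_j^{-1/2},\qquad \bar u_j=\bar D_j^{-1/2},\qquad r_j=u_j/\bar u_j,\qquad c_j=G_{ij}(\bar D_i\bar D_j)^{-1/2}.$$

Then $u_j(Ku)_j=1$, $\bar u_j(K\bar u)_j=1-c_j$, and $\sum_jc_j\le1$. Since $K\succeq0$,

$$0\le(u-\bar u)^\top K(u-\bar u)=\sum_{j\ne i}\Big(2-c_j-(1-c_j)r_j-\frac1{r_j}\Big).$$

By the arithmetic–geometric mean inequality, the $j$th term is at most $2-c_j-2\sqrt{1-c_j}\le c_j$. It is also at most $2-1/r_j$. Use the second bound for one index $j$ and the first for all others. This gives $0\le3-1/r_j$, so $D_j/\bar D_j=r_j^{-2}\le9$. ∎

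**Proposition 6.** *For both named rules and $\delta=9/(2\eta t)$,*

$$\mathcal E_t(\mathcal P,N)\le(1+1/\lambda)^2\,\mathbb E\,\Gamma_\delta.$$

*Proof.* Condition on the $n$ inputs. Take $x_i$ as the query and the others as the context. Write

$$k=k_{x_i},\qquad A=K+\lambda I,\qquad S=\eta D^{-1/2}AD^{-1/2}.$$

By (2), $0\prec S\preceq I$. Iteration (1) gives

$$A^{-1}y-w^{(t)}=D^{-1/2}(I-S)^tD^{1/2}A^{-1}y.$$

The covariance of $A^{-1}y$ is $A^{-1}=\eta D^{-1/2}S^{-1}D^{-1/2}$. The conditional excess risk is therefore

$$e_i=\eta\,k^\top D^{-1/2}(I-S)^{2t}S^{-1}D^{-1/2}k.$$

For $s\in(0,1]$,

$$\frac{(1-s)^{2t}}s\le\frac1{s(1+2ts)}=\frac1s-\frac1{s+1/(2t)}. \tag{5}$$

It follows that

$$e_i\le k^\top A^{-1}k-k^\top\Big(A+\frac{D}{2\eta t}\Big)^{-1}k.$$

Let $s_i$ and $s_i'$ be the posterior variances of $f(x_i)$ given labels at all $j\ne i$, with noise variances $\lambda$ and $\Lambda_j$ respectively. By Lemma 5, $\lambda+D_j/(2\eta t)\le\Lambda_j$. Hence $e_i\le s_i'-s_i$.

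Let $v_i\le v_i'$ be the corresponding posterior variances when the label at $x_i$ is also observed. Gaussian precisions add, so

$$\frac1{v_i}=\frac1{s_i}+\frac1\lambda,\qquad \frac1{v_i'}=\frac1{s_i'}+\frac1{\Lambda_i}.$$

Since $\Lambda_i\ge\lambda$, we have $1/s_i-1/s_i'\le1/v_i-1/v_i'$. Since $s_i,s_i'\le1$, this yields

$$s_i'-s_i\le\frac{s_is_i'}{v_iv_i'}(v_i'-v_i)\le(1+1/\lambda)^2(v_i'-v_i).$$

Finally, $v_i'=\langle\phi_i,(I+T/\delta)^{-1}\phi_i\rangle=(\lambda+\delta\bar D_i)h_i$, and

$$\lambda\sum_ih_i=\lambda\operatorname{tr}G(G+\Lambda)^{-1}\le\lambda\operatorname{tr}G(G+\lambda I)^{-1}=\sum_iv_i.$$

Thus $\sum_i(v_i'-v_i)\le n\Gamma_\delta$. By exchangeability, $\mathcal E_t=\mathbb E\,\frac1n\sum_ie_i$, which completes the proof. ∎

## Appendix B. Approximation of Gaussian Features

Let $m_\epsilon(u)$ be the least dimension of a subspace $V$ such that $\operatorname{dist}(\phi(x),V)^2\le\epsilon$ whenever $\|x\|^2\le2u$. This number depends only on the kernel values, so it is unchanged if we change the feature map or translate the ball. Define

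$$\mathcal M_d(\epsilon)=\int_0^\infty e^{-u}\,m_\epsilon(u)\,du.$$

We use the classical Hermite expansion of the Gaussian kernel (Rasmussen and Williams, 2006, §4.3.1). Let $\mathsf h_k$ be the Hermite polynomials that are orthonormal under $\mathcal N(0,1)$. For $0<r<1$, Mehler's formula states that

$$\sum_{k\ge0}r^k\mathsf h_k(a)\mathsf h_k(b)=\frac1{\sqrt{1-r^2}}\exp\Big(-\frac{r(a-b)^2}{2(1-r^2)}+\frac{r(a^2+b^2)}{2(1+r)}\Big). \tag{6}$$

For $\beta>0$, put $q=e^{-\beta}$, $\rho=q/(1-q)^2$ and

$$\psi_k(x)=(1-q^2)^{1/4}q^{k/2}e^{-(1-q)x^2/2}\,\mathsf h_k\Big(x\sqrt{(1-q^2)/q}\Big).$$

Formula (6) with $r=q$ gives $\sum_k\psi_k(x)\psi_k(x')=e^{-(x-x')^2/2}$. Since $2(1-q)+1/\rho=(1-q^2)/q$, the $\psi_k$ are orthogonal under $\mathcal N(0,\rho)$. Their squared norms are proportional to $q^k$ and sum to one.

The products $\psi_\nu(x)=\prod_j\psi_{\nu_j}(x_j)$, for $\nu\in\mathbb N_0^d$, therefore form a feature map into $\ell^2$. Under $\mathcal N(0,\rho I_d)$ its second-moment operator is diagonal, with entries

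$$\mu_\nu=(1-q)^dq^{|\nu|},\qquad \sum_\nu\mu_\nu=1.$$

**Lemma 7.** *For $\epsilon\in(0,1]$,*

$$\mathcal M_d(\epsilon)\le C_d\log^d(2/\epsilon),\qquad \log\mathcal M_d(\epsilon)\le c_*d+C\sqrt d\,\log(2/\epsilon),$$

*where $C_d$ depends only on $d$ and $C$ is absolute.*

*Proof.* For the first bound, use the feature map $\big(e^{-\|x\|^2/2}x^\nu/\sqrt{\nu!}\big)_\nu$. The coordinates with $|\nu|>m$ have total squared norm

$$\Pr\{\mathrm{Poisson}(\|x\|^2)>m\}\le2^{-m-1}e^{\|x\|^2}.$$

This is at most $\epsilon$ if $\|x\|^2\le2u$ and $m=\lfloor3u+\log_2(1/\epsilon)\rfloor$. Hence $m_\epsilon(u)\le(1+3u+\log_2(1/\epsilon))^d$, and integration gives the claim.

For the second bound, let $0<s<1$ and $r=q^{1-s}$. By (6),

$$\sum_\nu\mu_\nu^{-s}\psi_\nu(x)^2=\exp\big(s\,[F_0d+F_1\|x\|^2]\big), \tag{7}$$

where

$$F_0(\beta,s)=-\log(1-q)+\frac1{2s}\log\frac{1-q^2}{1-r^2},\qquad F_1(\beta,s)=\frac1s\Big(\frac{(1-q^2)r}{q(1+r)}-(1-q)\Big).$$

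Both functions extend analytically across $s=0$, with

$$F_0(\beta,0)=-\log(1-q)+\frac{\beta q^2}{1-q^2},\qquad F_1(\beta,0)=\beta\tanh(\beta/2).$$

At $(\beta_*,0)$ we have $F_0=c_*$, $F_1=1/2$ and $\partial_\beta F_1>0$. There are therefore absolute constants $\kappa,C_0>0$ and $s_0\in(0,1)$ such that the choice $\beta=\beta_*-\kappa s$ gives

$$F_0\le c_*+C_0s,\qquad 2F_1\le1-s\qquad(0<s\le s_0).$$

Let $V$ be spanned by the coordinates with $\mu_\nu\ge e^{-a}$, where

$$a=(c_*+C_0s)d+(1-s)u+s^{-1}\log(1/\epsilon).$$

Then $\dim V\le e^a$. For $\|x\|^2\le2u$, equation (7) gives

$$\operatorname{dist}(\phi(x),V)^2\le e^{-sa}\sum_\nu\mu_\nu^{-s}\psi_\nu(x)^2\le\epsilon.$$

Integrating over $u$, we obtain $\mathcal M_d(\epsilon)\le s^{-1}\epsilon^{-1/s}e^{(c_*+C_0s)d}$. Take $s=s_0/\sqrt d$. ∎

For the lower bounds we need the entropy

$$H(\beta)=-\log(1-q)+\frac{\beta q}{1-q}.$$

Let $\rho_*=0.839\ldots$ be the value of $\rho$ at $\beta_*$. The equation $\beta(1-q)/(1+q)=1/2$ gives $\rho/2=\beta q/(1-q^2)$ there. Hence

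$$H(\beta_*)=c_*+\rho_*/2. \tag{8}$$

**Lemma 8.** *Let $\phi=(\psi_\nu)$ and $a>0$. Let $\Pi$ project onto the coordinates with $\mu_\nu\le\sigma:=e^{-dH(\beta)+a\sqrt d}$. For $x\sim\mathcal N(0,\rho I_d)$,*

$$\mathbb E\|(I-\Pi)\phi(x)\|^2\le a^{-2},\qquad \mathbb E\,\Pi\phi(x)\phi(x)^*\Pi\preceq\sigma I.$$

*Proof.* The second claim holds because the operator is diagonal. The first expectation is the probability that $-\log\mu_\nu<dH(\beta)-a\sqrt d$ when $\nu$ has law $\mu$. Under this law, $-\log\mu_\nu$ is a sum of $d$ independent terms. Each has mean $H(\beta)$ and variance $\beta^2/(4\sinh^2(\beta/2))<1$. Apply Chebyshev's inequality. ∎

## Appendix C. Upper Bounds

The estimates in this appendix hold for every list of $n$ points in $\mathbb R^d$.

### C.1 Row-sum normalization

**Proposition 9.** *For the row-sum rule, $\Gamma_\delta\le\epsilon+\delta\,\mathcal M_d(\epsilon)$ for all $\epsilon\in(0,1]$ and $\delta>0$.*

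*Proof.* For a set $J$ of indices, let $T_J=\sum_{i\in J}\omega_i\phi_i\phi_i^*$, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Let $V$ be a subspace of dimension $m$. Since $T\succeq T_J$,

$$\delta\sum_{i\in J}h_i\le\delta\operatorname{tr}T_J(T_J+\delta I)^{-1}\le\delta m+\sum_{j>m}\tau_j\le\delta m+\sum_{i\in J}\omega_i\operatorname{dist}(\phi_i,V)^2.$$

The last step holds because the compression of $T_J$ to $V$ has trace at most $\tau_1+\dots+\tau_m$.

Apply this to the sets $J_{k,u}=\{i:\|x_i-x_k\|^2\le2u\}$, which satisfy

$$G_{ik}=\int_0^\infty e^{-u}\,\mathbf 1\{i\in J_{k,u}\}\,du.$$

Using $\bar D_i=\sum_kG_{ik}$ twice, we obtain

$$n\Gamma_\delta=\sum_k\int_0^\infty e^{-u}\,\delta\sum_{i\in J_{k,u}}h_i\,du\le n\delta\,\mathcal M_d(\epsilon)+\epsilon\sum_i\omega_i\bar D_i.$$

The last sum is at most $n$. ∎

### C.2 Sinkhorn normalization

**Lemma 10 (Spectral location of a plane wave).** *Let $M_{jk}=\sqrt{\omega_j\omega_k}\,G_{jk}$, and suppose that $b\in\mathbb R^n$ satisfies $bb^\top\preceq M\preceq I$. For $\xi\in\mathbb R^d$ put $b_\xi=(b_je^{\mathrm i\xi\cdot x_j})_j$. Let $\Pi$ be the spectral projection of $M$ onto $[0,e^{-R^2/2}]$. If $\|\xi\|\le R$, then*

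$$\|\Pi b_\xi\|^2\le e^{-(R-\|\xi\|)^2/2}.$$

*Proof.* We may assume $\Pi b_\xi\ne0$. Let $v=\Pi b_\xi/\|\Pi b_\xi\|$, let $U_z=\operatorname{diag}(e^{\mathrm iz\cdot x_j})$, and define $F(z)=v^*U_zMU_z^*v$ for $z\in\mathbb R^d$. The hypotheses give

$$F\le1,\qquad F(0)\le e^{-R^2/2},\qquad F(\xi)\ge|v^*b_\xi|^2=\|\Pi b_\xi\|^2.$$

This settles the case $\xi=0$.

Let $\gamma$ be the standard Gaussian density. Since $G_{jk}=\int e^{\mathrm i\zeta\cdot(x_j-x_k)}\gamma(\zeta)\,d\zeta$,

$$e^{\|z\|^2/2}F(z)=\int e^{z\cdot\zeta}\,\Big|\sum_j\bar v_j\sqrt{\omega_j}\,e^{\mathrm i\zeta\cdot x_j}\Big|^2\gamma(\zeta)\,d\zeta.$$

The right side is log-convex in $z$ by Hölder's inequality. Let $\theta=\|\xi\|/R\in(0,1]$, and write $\xi=(1-\theta)\cdot0+\theta\cdot(\xi/\theta)$. Then

$$\log F(\xi)+\frac{\|\xi\|^2}2\le-(1-\theta)\frac{R^2}2+\theta\frac{R^2}2=-\frac{R^2}2+R\|\xi\|.$$

Rearranging proves the claim. ∎

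**Proposition 11.** *For the Sinkhorn rule and all $a,\delta>0$,*

$$\Gamma_\delta\le2e^{-a^2/2}+\delta\,e^{(\sqrt d+2a)^2/2}.$$

*Proof.* The matrix $P=\bar D^{-1/2}G\bar D^{-1/2}$ is positive semidefinite and doubly stochastic, so $\mathbf 1\mathbf 1^\top/n\preceq P\preceq I$. Put

$$W=\operatorname{diag}\Big(\sqrt{\omega_i\bar D_i}\Big)\preceq I,\qquad b=W\mathbf 1/\sqrt n.$$

Then $M=WPW$ satisfies $bb^\top\preceq M\preceq I$, and $\|b\|\le1$.

Let $g(s)=\delta/(s+\delta)$ and $E=\bar D^{1/2}$. By (4), $n\Gamma_\delta=\operatorname{tr}E^2Mg(M)$. Work in a real orthonormal eigenbasis of $M$, with eigenvalues $\tau_j$. Since $g$ is decreasing, the usual rearrangement identity gives

$$\operatorname{tr}EMEg(M)-\operatorname{tr}E^2Mg(M)=-\frac12\sum_{j,k}E_{jk}^2(\tau_j-\tau_k)\big(g(\tau_j)-g(\tau_k)\big)\ge0.$$

Moreover, $EME=WGW=n\,\mathbb E_\xi\, b_\xi b_\xi^*$ for $\xi\sim\mathcal N(0,I_d)$. With $\Pi$ as in Lemma 10, we have $g(M)\preceq\Pi+\delta e^{R^2/2}I$. Therefore

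$$\Gamma_\delta\le\mathbb E_\xi\,b_\xi^*g(M)b_\xi\le\mathbb E_\xi\|\Pi b_\xi\|^2+\delta e^{R^2/2}.$$

Take $R=\sqrt d+2a$. By Gaussian concentration, $\|\xi\|>\sqrt d+a$ has probability at most $e^{-a^2/2}$. Outside this event, Lemma 10 gives $\|\Pi b_\xi\|^2\le e^{-a^2/2}$. ∎

## Appendix D. Lower Bounds

### D.1 Diagonal preconditioners

Fix the context inputs and a stable $D$. Let $\mathrm{MSE}_t(x)=\mathbb E(\hat f_t(x)-f(x))^2$, where the expectation is over $f$ and the noise.

**Lemma 12.** *For every feature map there is an operator $B$ with*

$$0\preceq B\preceq2I,\qquad B\preceq\eta t\sum_{i\le N}\frac{\phi_i\phi_i^*}{D_i},\qquad \mathrm{MSE}_t(x)\ge\|(I-B)\phi(x)\|^2.$$

*Suppose further that a distribution $\mathcal Q$ and an orthogonal projection $\Pi$ satisfy $\mathbb E_{\mathcal Q}\|(I-\Pi)\phi\|^2\le\alpha$ and $\mathbb E_{\mathcal Q}\,\Pi\phi\phi^*\Pi\preceq\sigma I$. Then*

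$$\mathbb E_{\mathcal Q}\,\mathrm{MSE}_t\ge1-8\alpha-4t\sigma\,\eta\operatorname{tr}D^{-1}. \tag{9}$$

*Proof.* With $A$ and $S$ as in Proposition 6, we have $w^{(t)}=Qy$, where

$$Q=\eta D^{-1/2}p(S)D^{-1/2},\qquad p(s)=\frac{1-(1-s)^t}s.$$

By stability the spectrum of $S$ lies in $(0,2]$. On this interval,

$$0\le p(s)\le\min\{t,2/s\}. \tag{10}$$

Thus $0\preceq Q\preceq2A^{-1}$ and $Q\preceq\eta tD^{-1}$.

Let $\Phi$ have columns $\phi_1,\dots,\phi_N$, and set $B=\Phi Q\Phi^*$. The operator bounds follow, because $\Phi A^{-1}\Phi^*\preceq I$. A direct computation gives

$$\mathrm{MSE}_t(x)=\|(I-B)\phi(x)\|^2+\lambda\|Qk_x\|^2.$$

Finally,

$$\|(I-B)\phi\|^2\ge1-2\langle\phi,B\phi\rangle\ge1-8\|(I-\Pi)\phi\|^2-4\langle\Pi\phi,B\Pi\phi\rangle.$$

Under $\mathcal Q$, the last inner product has mean at most $\sigma\operatorname{tr}B\le\sigma\eta t\operatorname{tr}D^{-1}$. ∎

For every fixed $\mathcal P$, the Bayes risk tends to zero as $N\to\infty$. Indeed, the average of $m$ labels within distance $h$ of the query has mean-squared error at most $h^2+\lambda/m$. For each $h>0$, almost surely $m\to\infty$, and bounded convergence applies. Lower bounds on the mean-squared error therefore pass to

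$$\mathcal E_t^\infty(\mathcal P):=\liminf_{N\to\infty}\mathcal E_t(\mathcal P,N).$$

**Proposition 13.** *Let $a>0$ and $\theta\in(0,1)$.*

(i) *For the row-sum rule, some $\mathcal P$ satisfies*

$$\mathcal E_t^\infty(\mathcal P)\ge(1-\theta)\Big(1-\frac{16}{a^2}-\frac{8t}\theta\,e^{-c_*d+(a+1)\sqrt d}\Big).$$

(ii) *If $\mathcal P$ is uniform on a sufficiently large cube, every stable rule satisfies*

$$\mathcal E_t^\infty(\mathcal P)\ge1-\frac{16}{a^2}-64\,t\,e^{-d/2+a\sqrt d/2}.$$

(iii) *For the row-sum rule, some $\mathcal P$ satisfies $\mathcal E_t^\infty(\mathcal P)\ge1/(400t)$.*

(iv) *If $\mathcal P=\mathcal N(0,I_d)$, every stable rule with $D$ a multiple of $I$ satisfies*

$$\mathcal E_t^\infty(\mathcal P)\ge1-\frac8{a^2}-16\,t\,e^{-0.594d+a\sqrt d}.$$

*Proof.* (i) Let $\mathcal Q$ be $\mathcal N(0,\rho_*I_d)$ conditioned on $\|x\|^2\le\rho_*(d+2\sqrt d)$. This event has probability at least $1/2$ by Chebyshev's inequality. Lemma 8 then allows

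$$\alpha=2/a^2,\qquad \sigma=2e^{-dH(\beta_*)+a\sqrt d}.$$

Let $\mathcal P$ put mass $\theta$ at the origin and mass $1-\theta$ on $\mathcal Q$. With probability tending to one, at least $\theta N/2$ context inputs equal zero. Every row sum is then at least $(\theta N/2)e^{-\rho_*(d+2\sqrt d)/2}$. Since $\eta\le1/2$ and $\rho_*<1$,

$$\eta\operatorname{tr}D^{-1}\le\theta^{-1}e^{\rho_*d/2+\sqrt d}.$$

Now apply (9) and (8).

(ii) Let $\mathcal P=\mathcal Q$ be uniform on a cube of volume $v$. Take the cube so large that moving each face outward by $\sqrt d$ at most doubles its volume.

Use the feature map $\phi(x)=(\xi\mapsto e^{\mathrm i\xi\cdot x})\in L^2(\gamma)$. Let $\Pi$ restrict to $\|\xi\|^2\ge d-a\sqrt d$. Chebyshev's inequality allows $\alpha=2/a^2$. By Plancherel's theorem,

$$\int_{\mathbb R^d}|\langle g,\phi(x)\rangle|^2dx=(2\pi)^{d/2}\int|g(\xi)|^2e^{-\|\xi\|^2/2}\gamma(\xi)\,d\xi.$$

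We may therefore take $\sigma=(2\pi)^{d/2}v^{-1}e^{-d/2+a\sqrt d/2}$.

It remains to bound $Z=\sum_ic_i$, where $c_i=\eta/D_i$. Stability gives $c^\top Kc\le2Z$. Let $\gamma_{1/2}$ be the density of $\mathcal N(0,I_d/2)$. By Markov's inequality, each $\gamma_{1/2}(\cdot-x_i)$ has mass at least $1/2$ in the enlarged cube. Cauchy–Schwarz on that cube gives

$$c^\top Kc=(2\pi)^{d/2}\int\Big(\sum_ic_i\gamma_{1/2}(z-x_i)\Big)^2dz\ge\frac{(2\pi)^{d/2}Z^2}{8v}.$$

Hence $Z\le16v(2\pi)^{-d/2}$, and (9) proves the claim.

(iii) Put mass $1/(100t)$ at a unit vector $z$ and the remaining mass at the origin. With probability tending to one, at most $N/(50t)$ context inputs equal $z$. Their row sums are then at least $N/(2\sqrt e)$.

Let $g$ be the normalized component of $\phi(z)$ orthogonal to $\phi(0)$. By Lemma 12, $\langle g,Bg\rangle\le\sqrt e/50<0.033$. Cauchy–Schwarz for the form $B\preceq2I$ gives

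$$|\langle g,(I-B)\phi(z)\rangle|\ge\sqrt{1-1/e}-\sqrt{0.066}>1/2.$$

So $\mathrm{MSE}_t(z)\ge1/4$.

(iv) The variance $\rho=1$ corresponds to $q=(3-\sqrt5)/2$, for which $\beta q/(1-q)>0.594$. By the law of large numbers,

$$\frac{\|K\|}N\ge\frac1N\sum_i\psi_0(x_i)^2\longrightarrow(1-q)^d.$$

With probability tending to one, stability thus gives $\eta\operatorname{tr}D^{-1}\le2N/\|K\|\le4(1-q)^{-d}$. Apply Lemma 8 and (9). ∎

### D.2 Unpreconditioned Krylov methods

The exponent $1/3$ also appears in trace-based upper bounds for conjugate gradients (Spielman and Woo, 2009). Here we need a lower bound on prediction risk for independently sampled inputs.

We use three classical inequalities (Borwein and Erdélyi, 1995). A real polynomial $F$ of degree at most $m$ with $|F|\le1$ on $[-U,U]$ satisfies:

- $|F(u)|\le(2|u|/U)^m$ for $|u|\ge U$ (Chebyshev);
- $|F'(u)|\le m/\sqrt{U^2-u^2}$ for $|u|<U$ (Bernstein);
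- $|F'(u)|\le m^2/U$ for $|u|\le U$ (Markov).

**Lemma 14.** *Let $\chi$ be a real polynomial of degree at most $t$ with $\chi(0)=1$, and let $J=42t$. Suppose that for each $j=1,\dots,J$ there is $u_j$ with $|u_j-j|\le1/4$ and $|\chi(u_j^2)|\le j$. Then $|\chi(u^2)-1|\le7u$ for $u\in[0,1]$.*

*Proof.* Define the odd polynomials

$$g(u)=\frac{\chi(u^2)-1}u,\qquad F(u)=g(u)\Big(1-\frac{u^2}{4J^2}\Big)^{20t}.$$

Then $\deg F\le J$, $F(0)=0$, and $|F(u_j)|\le3$.

For $J\le|u|\le2J$, Chebyshev's growth bound for $g$ on $[-J/2,J/2]$ gives

$$|F(u)|\le\big(64\cdot0.8^{20}\big)^t\max_{[-J/2,J/2]}|F|\le\max_{[-J/2,J/2]}|F|.$$

So the maximum $F^*$ of $|F|$ on $[-2J,2J]$ is attained in $[0,J]$.

Every point of $[0,J]$ is within $3/4$ of one of $0,u_1,\dots,u_J$. Bernstein's inequality gives $|F'|\le2F^*/3$ on $[0,J+1/4]$. Hence $F^*\le3+F^*/2$, that is, $F^*\le6$. On $[0,1]$ the factor multiplying $g$ exceeds $0.99$, so $|g|\le7$ there. ∎

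**Proposition 15.** *Let $\ell=\log N$ and $t=\lfloor N^{1/3}/(42\ell^2)\rfloor$. For large $N$ there is a distribution on $\mathbb R$ under which every predictor with $w\in\operatorname{span}\{y,\dots,K^{t-1}y\}$, chosen from the context, has excess risk at least $2^{-11}$.*

*Proof.* **The distribution.** It has atoms at $L,2L,3L,\dots$, with probabilities $\pi_k$, grouped into levels. Let $J=42t$.

For $1\le j\le J$, level $j$ has $\lceil N/(4\ell^3j^4)+\ell^2\rceil$ atoms, each of probability $\ell^3j^2/N$. Its mass is at least $1/(4j^2)$. For large $N$, these levels have total mass at most

$$\frac14\sum_{j\ge1}j^{-2}+\frac{(\ell^2+1)\ell^3J^3}N\le\frac12.$$

Level $0$ divides the remaining mass equally among $\lfloor N/(2\ell^2)\rfloor$ atoms. Each of these has expected count between $\ell^2$ and $3\ell^2$.

Let $n_k$ be the number of context inputs at atom $k$, and let $u_k=\sqrt{(n_k+\lambda)/\ell^3}$. There are at most $N$ atoms. By Chernoff's bound, with probability at least $1-2Ne^{-\ell^2/12}$, all counts satisfy

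$$|n_k-N\pi_k|\le\tfrac12\ell\sqrt{N\pi_k}.$$

On this event every $n_k\ge1$. Also $|u_k-j|\le1/4$ at level $j\ge1$, and $u_k\le3\ell^{-1/2}$ at level $0$.

**Infinite separation.** Set $L=\infty$, so that $K$ consists of all-one diagonal blocks. Given the counts, the label averages $\bar y_k$ at the atoms are independent centered Gaussians of variance at least one.

Call an atom *good* if $|\bar y_k|\ge1/4$. This has probability at least $0.8$. Each level has at least $\ell^2$ atoms, so Hoeffding's inequality shows that, with probability tending to one, at least half of the atoms at every level are good. Let $\mathcal G$ be the event that this and the count bounds hold. For large $N$, $\Pr(\mathcal G)\ge3/4$.

Write $w=p(K)y$ with $\deg p<t$. The prediction at atom $k$ is $n_kp(n_k)\bar y_k$, whereas KRR predicts $n_k\bar y_k/(n_k+\lambda)$. Put $\chi(s)=1-\ell^3s\,p(\ell^3s-\lambda)$. On $\mathcal G$, the squared difference averaged over the query is

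$$\mathcal L=\sum_k\pi_k\Big(\frac{n_k\bar y_k}{n_k+\lambda}\Big)^2\chi(u_k^2)^2\ge\frac1{64}\sum_{k\ \rm good}\pi_k\,\chi(u_k^2)^2.$$

Suppose that $\mathcal L<2^{-10}$. The good atoms at level $j\ge1$ have mass at least $1/(8j^2)$, so one of them has $|\chi(u_k^2)|\le j$. Lemma 14 then gives $\chi(u_k^2)\ge1-21\ell^{-1/2}\ge1/2$ throughout level $0$. The good atoms there have mass at least $1/4$, which forces $\mathcal L\ge2^{-10}$. This contradiction shows that $\mathcal L\ge2^{-10}$ on $\mathcal G$ for every $p$.

**Finite separation.** Couple all values of $L$ by using the same atom indices and setting $y=(K+\lambda I)^{1/2}\zeta$ for one standard Gaussian vector $\zeta$.

The least possible loss is the squared $L^2(\pi)$ distance from the KRR predictions to the span of the $t$ prediction vectors given by $w=K^jy$, $0\le j<t$. As $L\to\infty$, these vectors converge to $(n_k^{j+1}\bar y_k)_k$.

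On $\mathcal G$ the limits are linearly independent, because good atoms occur with at least $t$ distinct positive counts. The distance therefore converges to its value at $L=\infty$. By Fatou's lemma, the expected least loss exceeds $2^{-11}$ for some finite $L$. ∎

## Appendix E. Proofs of the Main Results

### E.1 Analysis

*Proof of Theorem 1.* For the upper bound in (i), combine Propositions 6 and 9 with the first bound of Lemma 7, taking $\epsilon=1/t$. The lower bound is Proposition 13(iii). Part (ii) follows from Proposition 15. ∎

*Proof of Theorem 2.* Let $\epsilon'=\epsilon/(2(1+1/\lambda)^2)$. By Propositions 6 and 9, $\mathcal R_d^{\rm row}(t)\le\epsilon$ as soon as

$$t\ge\frac{9\,\mathcal M_d(\epsilon')}{2\eta\epsilon'}.$$

The second bound of Lemma 7 gives the first claim. For the second claim, apply Proposition 13(i) with $\theta=\epsilon/4$ and $a=8/\sqrt\epsilon$. ∎

*Proof of Theorem 3.* With the same $\epsilon'$, choose $a$ so that $2e^{-a^2/2}=\epsilon'$. By Propositions 6 and 11, $\mathcal R_d^{\rm Sink}(t)\le\epsilon$ as soon as

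$$t\ge\frac9{2\eta\epsilon'}\,e^{d/2+2a\sqrt d+2a^2}.$$

This proves (i). Part (ii) is Proposition 13(ii) with $a=8/\sqrt\epsilon$. ∎

### E.2 Layer-dependent step sizes

Consider a rule satisfying (2). Step sizes $\eta_1,\dots,\eta_t$ replace $(I-S)^t$ by $\chi(S)$, where $\chi(s)=\prod_j(1-\eta_js/\eta)$. The classical Chebyshev choice

$$\eta_j=\frac{\eta}{\sin^2(j\pi/(2t+1))}\qquad\text{gives}\qquad\chi(\sin^2\vartheta)=\frac{\sin((2t+1)\vartheta)}{(2t+1)\sin\vartheta}. \tag{11}$$

Thus $\chi(s)^2\le\min\{1,1/(4t^2s)\}\le2/(1+4t^2s)$ on $(0,1]$. Our upper bounds use the residual polynomial only through (5). They therefore hold with $t$ replaced by $2t^2$, at the cost of a factor two in the risk.

Conversely, suppose that $\deg\chi\le t$, $\chi(0)=1$, and $|\chi|\le1$ on $[0,1]$. Markov's polynomial inequality gives

$$0\le\frac{1-\chi(s)}s\le\min\{2t^2,2/s\}.$$

This is (10) with $t$ replaced by $2t^2$, so Lemma 12 and Proposition 13 hold with the same replacement. The thresholds for $\log t$ become $c_*d/2$ and $d/4$.

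### E.3 Construction of the transformer

*Proof of Corollary 4.* We borrow the dummy token and the squared-norm feature from Yan et al. (2026). For $0\le j\le N+1$, let

$$z_j=[x_j;\ \|x_j\|^2;\ y_j;\ w_j;\ s_j;\ 1].$$

The dummy token has $x_0=0$, $y_0=0$ and $s_0=1$. All other tokens have $s_j=0$. The query's label entry and all $w_j$ start at zero.

For $\Theta>0$, the score

$$x_i\cdot x_j-\tfrac12\|x_i\|^2(1-s_j)-\tfrac12\|x_j\|^2+s_j\log\Theta$$

is bilinear in $(z_i,z_j)$. Its exponential is $\mathcal K(x_i,x_j)$ for $j\ge1$ and $\Theta$ for $j=0$.

**Iteration phase.** Layer $m$ has two heads with $\Theta=1$, both writing to the $w$ coordinate. The dummy and the query see only the dummy, so their entries remain zero. For a context token $i$:

- The first head sees the whole context and has values $\eta_m(y_j-\lambda w_j-w_j)$.
- The second head sees the context with token $i$ replaced by the dummy, and has values $-\eta_m(y_j-\lambda w_j)$.

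Since $K_{ii}=1$, both heads have normalizer $D_i$. Their outputs sum to

$$\frac{\eta_m}{D_i}\big(y_i-\lambda w_i-(Kw)_i\big).$$

Each layer therefore performs one step of (1) exactly. With $\eta=1/2$ and the step sizes (11), Theorem 1(i) and Section E.2 show that $t=O_{d,\lambda}(\epsilon^{-1/2}\log^{d/2}(2/\epsilon))$ layers give $\mathcal E_t\le\epsilon/4$.

**Read-out phase.** In one further layer, the query sees the context and the dummy. The values are $\Theta w_j$, written to the label coordinate. The output is

$$\frac{\Theta}{\Theta+\sum_{j=1}^N\mathcal K(x_{N+1},x_j)}\,\hat f_t(x_{N+1}).$$

The prefactor lies in $[1-N/\Theta,1]$, and $\mathbb E\hat f_*(x_{N+1})^2\le1$. The root-mean-square distance from the output to the KRR prediction is therefore at most $\sqrt\epsilon/2+N/\Theta$. Taking $\Theta=2N_{\max}/\sqrt\epsilon$ completes the proof. ∎
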